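# Asymptotically exact minimax risk for the misclassification probabilities of the Euclidean distance classifier with many normal populations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hyodo, Yamada and Furukawa (2015) estimated the error rate of the Euclidean distance classifier through the joint law of its discriminant functions, for a fixed number of classes. That law also determines which wrong classes receive the errors, that is, a whole row of the confusion matrix. We determine how well this row can be estimated when the number of classes grows. Take $q+1$ normal populations of arbitrary dimension and covariance, with $N$ observations from each, and suppose that the class of interest has error rate at most $\alpha\in(0,1)$. Under total variation loss, the minimax risk for the row of the trained classifier is
$$\alpha\operatorname{erf}\Big(\frac{\log q}{2\sqrt N}\Big)+o(1)\qquad(N\to\infty),$$
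whatever the growth of $q$. It is attained by a Rao–Blackwellized leave-one-out estimator. Under a quantitative version of the usual high-dimensional conditions, and for $q$ between a power of $N$ and $e^{O(\sqrt N)}$, the formula has relative error $o(1)$ and also covers the unconditional probabilities. The constant comes from a dimension-free inequality, which shows that half-spaces are asymptotically the hardest rare sets for unbiased estimation of a normal probability.

*Key words and phrases:* confusion matrix, Euclidean distance classifier, Gaussian isoperimetry, many classes, minimax lower bound.

## 1 Introduction

Let $\Pi_0,\dots,\Pi_q$ $(q\ge2)$ be the populations $\mathcal N_p(\mu_h,\Sigma_h)$, where $\Sigma_h\ne O$ may be singular. The training data $\mathcal D$ consist of independent samples of size $N\ge4$, with means $\bar x_h$ and covariance matrices $S_h$. The Euclidean distance classifier of Aoshima and Yata (2014) gives $x$ the label $J(x)$ that minimizes
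$$D_h(x)=\|x-\bar x_h\|^2-\operatorname{tr}S_h/N,\tag{1.1}$$
with ties going to the smallest index. For a new observation $x$ from $\Pi_0$, put
$$P_h=\Pr(J(x)=h\mid\mathcal D),\qquad \bar P_h=\mathrm E[P_h],\qquad e_0=1-\bar P_0 .$$
The vectors $P=(P_0,\dots,P_q)$ and $\bar P$ are the conditional and unconditional rows of the confusion matrix. An estimator is a probability vector $Q$ computed from $\mathcal D$, and its loss is
$$d(Q,P)=\sum_{h=0}^q(P_h-Q_h)_+=\max_{t\in[0,1]^{q+1}}\sum_{h=0}^q t_h(P_h-Q_h).\tag{1.2}$$
This total variation distance is the largest error in the expected cost of classification when the costs range over $[0,1]$.

For two classes in high dimensions, consistent estimators of $e_0$ were given by Watanabe et al. (2014) and Yamada et al. (2015). Hyodo et al. (2015) treated any fixed $q$ by proving joint asymptotic normality of the differences $D_h-D_0$. Thrampoulidis et al. (2020) found limits of class-wise errors for related rules, also with $q$ fixed. For many classes, Abramovich and Pensky (2019) studied when accurate classification is possible, and Zheng et al. (2016) studied the extrapolation of accuracy.

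Two general results bear on estimation when $q$ grows. An unrestricted distribution on $q$ points can be learned in total variation only if $N\gg q$ (Han et al. (2015)). The Gaussian comparison inequality of Chernozhukov et al. (2015), applied to an estimated covariance matrix, controls the law of a maximum of $q$ scores when $N\gg(\log q)^5$. We know of no published minimax result for a row of the confusion matrix in the present model.

The joint law of the differences $D_h-D_0$ determines the whole row, so it is natural to ask how far the assumption of fixed $q$ can be relaxed. Write
$$L=\log q,\qquad \ell=\log(qN),\qquad \Psi(t)=2\Phi(t/\sqrt2)-1=\operatorname{erf}(t/2).$$
We show that the minimax risk for $P$, over normal populations with $e_0\le\alpha$, is $\alpha\Psi(L/\sqrt N)+o(1)$. Thus $\Psi(L/\sqrt N)$ is the fraction of the error probability that the best estimator misplaces in the worst case. Up to a factor arbitrarily close to one, the lower bound already holds under conditions (C2) and (A1)–(A3) of Hyodo et al. (2015), with known means, for $q$ between a power of $N$ and $e^{O(\sqrt N)}$. The obstruction is therefore the estimation of their quadratic and bilinear forms $\delta_h'\Sigma_0\delta_{j}$, where $\delta_h=\mu_h-\mu_0$.

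The closest mathematical work comes from communication complexity. Klartag and Regev (2011) used harmonic expansions to show that a random subspace samples small subsets of a sphere accurately; see also Grupel (2016). Those bounds have unspecified constants. Section 2 also starts from an orthogonal expansion, and obtains the sharp limiting function for a Gaussian analogue. The geometry of our lower bound resembles the protocol of Raz (1999), which selects the best of $e^{O(\sqrt N)}$ random directions.

Section 2 proves the inequality for a fixed set. Section 3 treats the trained classifier, whose regions depend on the data used for estimation. Section 4 gives the lower bound and the minimax risk, and Section 5 contains closing comments. Auxiliary lemmas are in the Appendix.

Throughout, $K\ge1$ is fixed and $C$ denotes constants depending at most on $K$. For a matrix, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. On $[0,\infty)$ the function $\Psi$ is increasing, concave and $1$-Lipschitz, with $\Psi(0)=0$.

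## 2 A sharp inequality for estimated normal probabilities

Let $\gamma$ be the standard normal law on $\mathbb R^p$. Let $G$ be a $p\times n$ matrix of independent standard normal variables, and let $w$ be independent of $G$ and uniform on the unit sphere of $\mathbb R^n$. For a Borel set $A$, define
$$\widehat\gamma(A)=\Pr(Gw\in A\mid G).$$
This depends on $G$ only through $GG'$. It is the classical unbiased estimator of a normal probability when the covariance matrix is unknown (see Ghurye and Olkin (1969)).

**Theorem 2.1** *Let $\gamma(A)=e^{-s}$ with $0\le s\le K\sqrt n$. Then, for every $p$,*
$$\mathrm E\big(\widehat\gamma(A)-\gamma(A)\big)_+\le\gamma(A)\Big\{\Psi\Big(\frac s{\sqrt n}\Big)+C\sqrt{\frac{1+s}n}\Big\}.$$

**Proof.** The left side is at most $\gamma(A)$, so we may take $n$ large. Let $\mathcal E$ be the set of matrices $G$ with $\widehat\gamma(A)>\gamma(A)$. Put $z=Gw$, which has law $\gamma$, and
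$$\psi(z)=\Pr(G\in\mathcal E\mid z)-\Pr(G\in\mathcal E).$$
The quantity to be bounded equals $\int_A\psi\,d\gamma$.

First, we expand $\psi=\sum_{j\ge1}\psi_j$, where $\psi_j$ is the Hermite component of degree $j$. Let $\tilde w$ be an independent copy of $w$ and put $\rho=w'\tilde w$. Given $w$ and $\tilde w$, the vectors $Gw$ and $G\tilde w$ are standard normal with correlation $\rho$. Hence every $g\in L^2(\gamma)$ satisfies
$$\langle\psi,g\rangle^2\le\mathrm E\big[\mathrm E(g(z)\mid G)^2\big]=\sum_j\mathrm E[\rho^j]\,\|g_j\|_2^2 .\tag{2.1}$$
The odd moments of $\rho$ vanish, and $\mathrm E\rho^{2i}\le(2i-1)!!/n^i$. Let $m=\lfloor n/32\rfloor$ and $f=\sum_{j\le2m}\psi_j$. Taking $g=\psi_j$ and $g=\psi-f$ in (2.1), we find that $\psi_j=0$ for odd $j$ and
$$\|\psi_{2i}\|_2^2\le\frac{(2i-1)!!}{n^i},\qquad\|\psi-f\|_2\le(\mathrm E\rho^{2m})^{1/2}\le4^{-m}.\tag{2.2}$$

Next, we show that $f(z+v)$ hardly depends on $z$, uniformly over large shifts $v$. Let $Z\sim\gamma$, let $R^2\le2(K+1)\sqrt n$, and put
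$$U(z)=\sup_{\|v\|\le R}\big|f(z+v)-\mathrm Ef(Z+v)\big|.$$
The tensor $\nabla^k\psi_j$ is constant for $k=j$ and has mean zero for $k<j$. Taylor's formula therefore gives
$$U(z)\le\sum_{j\le2m}\sum_{k<j}\frac{R^k}{k!}\|\nabla^k\psi_j(z)\|_F,$$
where
$$\mathrm E\|\nabla^k\psi_j(Z)\|_F^2=\frac{j!}{(j-k)!}\|\psi_j\|_2^2\le k!\,2^j\|\psi_j\|_2^2 .$$
The numbers $b_i=2^i\{(2i-1)!!/n^i\}^{1/2}$ satisfy $b_{i+1}\le b_i/2$ for $i<m$. Summing first over $j$, and then grouping the terms $k=2l$ and $k=2l+1$, we obtain
$$\|U\|_2\le2\sum_{k\ge0}\frac{R^k\,b_{\lfloor k/2\rfloor+1}}{\sqrt{k!}}\le\frac{4(1+R)}{\sqrt n}\sum_{l\ge0}\sqrt{\frac{2l+1}{l!}}\Big(\frac{\sqrt2R^2}{\sqrt n}\Big)^l\le\frac{C(1+R)}{\sqrt n}.\tag{2.3}$$

We now bound $\mathrm Ef(Z+v)$ for $0<\lambda=\|v\|^2\le R^2$. Since $e^{v'Gw-\lambda/2}$ is the likelihood ratio for shifting $G$ by $vw'$,
$$\mathrm E\psi(Z+v)=\mathrm E\big[\psi(z)e^{v'z-\lambda/2}\big]=\Pr(G+vw'\in\mathcal E)-\Pr(G\in\mathcal E).$$
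Averaged over $w$, the likelihood ratio is an increasing function of $\|G'v\|^2/\lambda$. This statistic is $\chi^2_n$ without the shift and noncentral $\chi^2_n(\lambda)$ with it. The latter is a sum of $n$ i.i.d. terms, with mean $n+\lambda$ and variance $2n+4\lambda$. The Neyman–Pearson lemma and the Berry–Esseen theorem yield
$$\mathrm E\psi(Z+v)\le\sup_t\{\Pr(\chi_n^2(\lambda)>t)-\Pr(\chi^2_n>t)\}\le\Psi\Big(\frac\lambda{2\sqrt n}\Big)+\frac C{\sqrt n}.\tag{2.4}$$
By (2.2) and the Cauchy–Schwarz inequality, replacing $\psi$ by $f$ costs at most $e^{\lambda/2}4^{-m}\le C/\sqrt n$.

Finally, take $R^2=2(s+t)$ with $0\le t\le\log n$. The set $\{U\le2\|U\|_2\}$ has measure at least $3/4$. By Lemma A.1(i), the complement of its $R$-neighbourhood has measure at most $e^{-t}\gamma(A)$. Inside that neighbourhood, (2.3) and (2.4) give
$$f\le\Psi(s/\sqrt n)+C(\sqrt{1+s}+t)/\sqrt n .$$
Under $\gamma(\cdot\mid A)$ this inequality thus fails with probability at most $e^{-t}$. Integrating over $t$,
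$$\int_A\min(f,1)\,d\gamma\le\gamma(A)\Big\{\Psi(s/\sqrt n)+C\sqrt{(1+s)/n}+1/n\Big\}.$$
It remains to note that $\psi\le\min(f,1)+|\psi-f|$ and $\|\psi-f\|_2\le4^{-m}\le\gamma(A)/n$. $\square$

Summing over the cells of a partition gives the form used below.

**Corollary 2.1** *Let $A_0,\dots,A_q$ be a Borel partition of $\mathbb R^p$ with $L\le K\sqrt n$. Put $a_h=\gamma(A_h)$ and $\widehat a_h=\widehat\gamma(A_h)$. Then*
$$\mathrm E\,d(\widehat a,a)\le(1-a_0)\Psi(L/\sqrt n)+C\sqrt{L/n}.$$

**Proof.** Cells with $a_h<e^{-(K+1)\sqrt n}$ contribute at most their total mass, which is below $2e^{-\sqrt n}$. Apply Theorem 2.1 to the others. With $b=1-a_0$, Jensen's inequality gives
$$\sum_{h\ge1}a_h\Psi\Big(\frac{\log(1/a_h)}{\sqrt n}\Big)\le b\,\Psi\Big(\frac{\log(q/b)}{\sqrt n}\Big)\le b\,\Psi\Big(\frac L{\sqrt n}\Big)+\frac1{\sqrt n}.$$
The corresponding term for $h=0$ is at most $n^{-1/2}$. Also, $\sum_ha_h\{1+\log(1/a_h)\}^{1/2}\le\{1+\log(q+1)\}^{1/2}$. $\square$

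## 3 Estimation of the misclassification probabilities

Let $x_1,\dots,x_N$ be the sample from $\Pi_0$. Let $J_{(1)}$ be the label of $x_1$ under the rule trained without $x_1$, as in the leave-one-out method of Lachenbruch and Mickey (1968). Our estimator conditions this label on the sufficient statistics:
$$\widehat P_h=\Pr\big(J_{(1)}=h\mid\bar x_j,S_j,\ 0\le j\le q\big).\tag{3.1}$$

It can be evaluated by simulation. Put $n=N-1$, choose a $p\times n$ matrix $Y$ with $YY'=nS_0$, and draw $y=Yw$ with $w$ uniform on the sphere. Then $\widehat P$ is the law of the index minimizing
$$D_0^*=\frac Nn\|y\|^2-\frac{n\operatorname{tr}S_0-\|y\|^2}{n(n-1)},\qquad D_h^*=D_h\big(\bar x_0+\sqrt{n/N}\,y\big)\quad(h\ge1).$$
The first bound requires nothing of the means, covariance matrices or dimension.

**Theorem 3.1** *For normal populations and $L\le K\sqrt N$,*
$$\mathrm E\,d(\widehat P,P)\le e_0\Psi(L/\sqrt N)+C(\log N)\sqrt{\ell/N}.$$

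**Proof.** All conditional laws $\mathcal L(\cdot\mid\cdot)$ in this proof are also conditional on the samples from $\Pi_1,\dots,\Pi_q$. For random labels $I,I'$ and any $\sigma$-field $\mathcal A$,
$$\mathrm E\,d\big(\mathcal L(I\mid\mathcal A),\mathcal L(I'\mid\mathcal A)\big)\le\Pr(I\ne I').\tag{3.2}$$
Write $x_i=\mu_0+\Gamma_0z_i$, where $\Gamma_0$ has full column rank and the $z_i$ are standard normal. Put $\xi_0=\sqrt N\bar z$.

For $0\le m\le N/2$, let $J^m$ be the rule obtained by replacing $D_0(x)$ with
$$\Big\|x-\frac{x_{m+1}+\dots+x_N}{N-m}\Big\|^2-\frac{\operatorname{tr}\Sigma_0}{N-m}.$$
Each of these rules compares the score of $\Pi_0$ with $\min_{h\ge1}D_h(x)$. For $1\le m\le N/4$, Lemma A.2 therefore gives
$$\begin{gathered}\Pr(J(x)\ne J^0(x))+\Pr(J^0(x)\ne J^1(x))+\Pr(J_{(1)}\ne J^1(x_1))\le C/\sqrt N,\\ \Pr(J^m(x)\ne J^{2m}(x))\le C\sqrt{m/N}.\end{gathered}\tag{3.3}$$
These are stability bounds in the sense of Rogers and Wagner (1978). Define $\widetilde P=\mathcal L(J^1(x_1)\mid\xi_0)$.

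We first compare $\widehat P$ with $\widetilde P$. Put $z=\sqrt{N/n}\,(z_1-\bar z)$. The pair $\big(\sum_i(z_i-\bar z)(z_i-\bar z)',\,z\big)$ is independent of $\xi_0$ and is distributed as $(GG',Gw)$. Given $\xi_0$, the label $J^1(x_1)$ is a fixed function of $z$. Corollary 2.1 applies to its level sets, and with (3.2) and (3.3) it gives
$$\mathrm E\,d(\widehat P,\widetilde P)\le e_0\Psi(L/\sqrt N)+C\sqrt{L/N}.\tag{3.4}$$
Here we used that $J^1(x_1)$ and $J^1(x)$ have the same unconditional law.

Next, we compare $\widetilde P$ with $P$. Since $\mathcal L(J^0(x)\mid\mathcal D)=\mathcal L(J^0(x)\mid\xi_0)$, the expected distance between $P$ and $\mathcal L(J^1(x)\mid\xi_0)$ is at most $C/\sqrt N$. Let $M$ be the power of two in $(N/4,N/2]$. As functions on $\mathbb R^p$,
$$\mathbf 1_{\{J^1=h\}}=\mathbf 1_{\{J^M=h\}}+\sum_{m=1,2,4,\dots,M/2}\big(\mathbf 1_{\{J^m=h\ne J^{2m}\}}-\mathbf 1_{\{J^{2m}=h\ne J^m\}}\big).$$
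Let $A$ be a set appearing here at level $m$, where the sets $\{J^M=h\}$ have level $M$. Let $a$ be its mass under $\Pi_0$. The set $A$ does not depend on $z_1,\dots,z_m$. Conditioning further on $z_{m+1},\dots,z_N$ and using Lemma A.1(v), we get
$$\mathrm E\big|\Pr(x_1\in A\mid\xi_0)-\Pr(x\in A\mid\xi_0)\big|\le\sqrt{2/m}\;\mathrm E\,\omega(a),$$
where
$$\omega(a)=a\sqrt{1+\log(1/a)}\le C\sqrt\ell\,(a+e^{-4\ell}).\tag{3.5}$$
At each level there are at most $2(q+1)$ sets. Their total expected mass is at most $C\sqrt{m/N}$, by (3.3) for $m<M$ and trivially for $m=M$. Each level thus contributes at most $C\sqrt{\ell/N}$, and there are at most $\log_2N$ levels. $\square$

To reach the unconditional row, and to remove the factor $\log N$, we use a high-dimensional condition. Let $\tau^2=\min_{0\le h\le q}\operatorname{tr}\Sigma_0\Sigma_h$ and, when $\tau>0$,
$$\varepsilon=\frac1\tau\max_{0\le h\le q}\Big[\ell\,\|\Sigma_h\|+\sqrt\ell\Big\{\frac{\operatorname{tr}\Sigma_h^2}N+\delta_h'(\Sigma_0+\Sigma_h)\delta_h\Big\}^{1/2}\Big].$$
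In Hyodo et al. (2015), condition (A1) gives $\|\Sigma_h\|=o(\tau)$ and $\operatorname{tr}\Sigma_h^2=O(\tau^2)$. Either (A2') or (A3) then gives $\delta_h'(\Sigma_0+\Sigma_h)\delta_h=O(\tau^2/N)$. So $\varepsilon$ quantifies those conditions, with logarithmic factors added.

**Theorem 3.2** *For normal populations with $\tau>0$ and $L\le K\sqrt N$, we have $\mathrm E\,d(P,\bar P)\le C\varepsilon$ and*
$$\max\{\mathrm E\,d(\widehat P,P),\ \mathrm E\,d(\widehat P,\bar P)\}\le e_0\Psi(L/\sqrt N)+C\varepsilon .$$

**Proof.** Taking $h=0$ shows that $\varepsilon\ge\sqrt{\ell/N}$. We may assume that $\varepsilon$ is below a small constant, and rescale so that $\tau=1$. Then $\lambda:=\max_h\|\Sigma_h\|\le\varepsilon/\ell$. By (3.3), $d(\mathrm E\widetilde P,\bar P)\le C/\sqrt N$. In view of (3.4), it is enough to show that $P$ and $\widetilde P$ each lie within expected distance $C\varepsilon$ of their means.

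Write $\bar x_h=\mu_h+\Gamma_h\xi_h/\sqrt N$ and $nS_h=\Gamma_hG_hG_h'\Gamma_h'$. Collect all $\xi_h$ and $G_h$ in one standard normal vector $\zeta$. Both $P$ and $\widetilde P$ are the conditional law, given $\zeta$, of the minimizer $J$ of scores $D_h(z,\zeta)$, where $z$ is an independent standard normal vector.

- For $P$, the scores are (1.1) at $x=\mu_0+\Gamma_0z$.
- For $\widetilde P$, they are (1.1) at $x=\bar x_0+\sqrt{n/N}\,\Gamma_0z$, except that $D_0=(N/n)\|\Gamma_0z\|^2-\operatorname{tr}\Sigma_0/n$.

We treat the two cases together.

First, we bound the number of near ties. In both cases $x$ has law $\Pi_0$. Given $x$ and the $G_h$, the scores have the form
$$D_h=\|x-\mu_h-\Gamma_h\eta_h/\sqrt{N_h}\|^2+\text{constant},$$
where $N_h\in\{n,N\}$ and the $\eta_h$ are independent standard normal vectors. Let $g_h=\Gamma_h'(x-\mu_h)$ and $v_h=g_h/\|g_h\|$. Since $\operatorname{tr}\Sigma_0\Sigma_h\ge1$ and $\|\Gamma_h'\delta_h\|\le\varepsilon$, Gaussian concentration shows that, outside probability $Ce^{-5\ell}$,
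$$\|g_h\|\ge\tfrac12,\qquad|v_h'\eta_h|\le C\sqrt\ell,\qquad|v_h'\Gamma_h'\Gamma_h\eta_h|\le C\lambda\sqrt\ell .$$
On this event, moving $\eta_h$ to $\eta_h+uv_h$ with $0<u\le1$ lowers $D_h$ by at least $u/(2\sqrt N)$. It lowers the normal density by a factor of at most $e^{C\sqrt\ell u}$. With $M_h=\min_{j\ne h}D_j$, it follows that
$$\Pr\big(2\sqrt N(D_h-M_h)<u\big)\le e^{C\sqrt\ell u}\Pr(D_h<M_h)+Ce^{-5\ell}.$$
Summing over $h$ and subtracting one for the minimizer,
$$\mathrm E\,\#\{h\ne J:\ 2\sqrt N(D_h-D_J)<u\}\le e^{C\sqrt\ell u}-1+Ce^{-4\ell}.$$

We now smooth the minimum, as in Chernozhukov et al. (2015). Put $\beta=2N^{3/2}$ and $s_h=e^{-\beta D_h}/\sum_je^{-\beta D_j}$. Since $1-s_J\le\sum_{h\ne J}e^{-\beta(D_h-D_J)}$ and $\ell\le\varepsilon^2N$,
$$\mathrm E(1-s_J)\le\int_0^1Ne^{-Nu}(e^{C\sqrt\ell u}-1)\,du+Ce^{-4\ell}+qe^{-N}\le\frac{C\sqrt\ell}N.\tag{3.6}$$
We may therefore replace the conditional law of $J$ by the vector with entries $F_h(\zeta)=\mathrm E_z[s_h]$.

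Next, we differentiate in $\zeta$. Each nonzero block of $\nabla D_h$ is one of
$$-\frac{2\Gamma_h'(x-\bar x_h)}{\sqrt N},\qquad\frac{2\Gamma_0'(x-\bar x_h)}{\sqrt N},\qquad-\frac{2\Gamma_h'\Gamma_hG_h}{nN}.$$
Hence $\nabla D_h=A_hz+b_h(\zeta)$, where $A_h$ is nonrandom and $\|A_h\|\le C\lambda/\sqrt N$. The map $b_h$ is affine, with Lipschitz constant at most $C\lambda/N$ and $\mathrm E\|b_h\|^2\le C\varepsilon^2/(N\ell)$. By concentration, $B=\max_h\|b_h\|$ satisfies
$$\mathrm E\big(B-C\varepsilon/\sqrt{N\ell}\big)_+\le\varepsilon N^{-2}.\tag{3.7}$$
We have $\nabla s_h=-\beta\sum_{j\ne h}s_hs_j(\nabla D_h-\nabla D_j)$. With $w_{hj}=\mathrm E_z[s_hs_j]$, Lemma A.1(iv) gives
$$\sum_h\|\nabla F_h\|\le C\beta\sum_{h\ne j}\Big\{\frac\lambda{\sqrt N}\,\omega(w_{hj})+Bw_{hj}\Big\}.$$
Moreover, $\sum_{h\ne j}w_{hj}\le\min\{1,\,2\mathrm E_z(1-s_J)\}$. From (3.5)–(3.7),
$$\sum_h\mathrm E\|\nabla F_h\|\le CN^{3/2}\Big(\frac{\lambda\sqrt\ell}{\sqrt N}+\frac\varepsilon{\sqrt{N\ell}}\Big)\frac{\sqrt\ell}N+C\varepsilon\le C\varepsilon .$$
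Lemma A.1(ii) now gives $\sum_h\mathrm E|F_h-\mathrm EF_h|\le C\varepsilon$, as required. $\square$

## 4 Lower bound and minimax risk

We let $N\to\infty$ under the conditions

(B0) $\quad N^{1/K}\le q\le\exp(K\sqrt N)$,

(B1) $\quad p/N\to\infty$ and $\eta:=\{p/(NL)\}^{1/2}\le1$.

**Theorem 4.1** *Fix $\alpha\in(0,1)$ and assume (B0) and (B1). There is a family $\mathcal F$ of normal configurations, with known means and $\Sigma_1=\dots=\Sigma_q=I_p$, on which*
$$e_0\le\alpha,\qquad\|\Sigma_0-I_p\|=o(1),\qquad\varepsilon\le C\big(L/\sqrt p+\sqrt{L/N}\big)$$
*hold uniformly, and for which*
$$\inf_Q\sup_{\mathcal F}\mathrm E\,d(Q,P)\ge(1-C\eta-o(1))\,\alpha\Psi(L/\sqrt N).$$
*The same bound holds with $\bar P$ in place of $P$.*

**Proof.** We may assume that $\eta$ is below a small absolute constant. Otherwise the lower bound is trivial, and it suffices to take $\Sigma_0=I_p$ with the means below and $a$ a large multiple of $\sqrt L$.

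First, we construct the populations and a prior. Put $k=\lceil N^{2/3}\rceil$ and $\nu=\lceil N^{3/4}\rceil$. Random signs and Hoeffding's inequality give vectors $u_1,\dots,u_q\in\{\pm k^{-1/2}\}^k$ with $|u_h'u_j|\le3\sqrt{L/k}=o(1)$ for $h\ne j$. For a number $a\in[2\sqrt L,4\sqrt L]$, let
$$\mu_0=0,\qquad\mu_h=a(u_h',0')',\qquad\Sigma_0=\operatorname{diag}(\Theta,I_{p-k}).$$
Give $\Theta$ the prior $\Theta^{-1}=HH'/\nu$, where $H$ is a $k\times\nu$ standard normal matrix. By the usual bounds on the singular values of $H$, the set $\mathcal G=\{\|\Theta-I_k\|\le C\sqrt{k/\nu}\}$ has prior probability at least $1-2e^{-k/2}$. On $\mathcal G$ the stated bounds for $\Sigma_0$ and $\varepsilon$ hold, because $\tau^2\ge p/2$ and $\ell\le CL$.

Let $y$ denote the first $k$ coordinates of $x$. We have
$$D_h(x)=\|x\|^2+\|\mu_h\|^2-2\mu_h'x+R_h,$$
where
$$R_h=-2(x-\mu_h)'(\bar x_h-\mu_h)+\big\{\|\bar x_h-\mu_h\|^2-\operatorname{tr}S_h/N\big\}.$$
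Uniformly over $a$ and $\Theta\in\mathcal G$, with probability tending to one,
$$\max_{0\le h\le q}|R_h|\le C_1\eta L,\qquad\max_{1\le h\le q}u_h'y=(1+o(1))\sqrt{2L},\tag{4.1}$$
where $C_1$ is absolute. Indeed, given $x$ with $\|x\|\le2\sqrt p$, the first term of $R_h$ is centred normal with variance $O(p/N)$. The second term is a centred Gaussian quadratic form whose matrix has Frobenius norm $O(\sqrt p/N)$ and operator norm $O(1/N)$. A union bound gives the first claim, since $\sqrt{pL/N}=\eta L$. The variables $u_h'y$ have variances $1+o(1)$ and correlations $o(1)$, so a union bound and Slepian's inequality give the second.

Next, we fix the error rate. By (4.1), the prior mean of $e_0$ tends to one at $a=2\sqrt L$ and to zero at $a=4\sqrt L$. It is continuous in $a$, so we can choose $a$ to make it equal $\alpha-N^{-1/7}$.

To see that $e_0$ concentrates under the prior, let $e^*(\Theta)$ be the error rate when $\operatorname{tr}S_0$ is replaced by $p$ in (1.1). On $\mathcal G$ we have $|\operatorname{tr}\Sigma_0-p|\le k$, so Lemma A.2(i) and (ii) give $|e^*-e_0|\le CN^{-1/6}$. The number $e^*$ depends on $\Theta$ only through the law of $(x,\bar x_0)$. By Pinsker's inequality, for $\Theta,\tilde\Theta\in\mathcal G$,
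$$|e^*(\Theta)-e^*(\tilde\Theta)|\le C\|\Theta^{-1}-\tilde\Theta^{-1}\|_F\le C\nu^{-1/2}\|H-\tilde H\|_F .$$
Extend $e^*$ from $\mathcal G$ to a $[0,1]$-valued function of $H$ with this Lipschitz constant. Gaussian concentration then shows that $e_0$ is within $CN^{-1/6}$ of its prior mean, outside prior probability $O(1/N)$. Thus
$$\mathcal F=\{\Theta\in\mathcal G:\ e_0\le\alpha\}$$
has prior probability $1-O(1/N)$. Since $\Psi(L/\sqrt N)\ge L/(C\sqrt N)$, it suffices to bound the Bayes risk.

We do this by comparing the posterior before and after seeing $x$. Let $y_i$ be the first $k$ coordinates of $x_i$, and put
$$T=\nu I_k+\sum_{i=1}^Ny_iy_i',\qquad V_h=\frac{u_h'Tu_h}{u_h'\Theta u_h},\qquad\Delta_h=\frac{(u_h'y)^2}{u_h'Tu_h}.$$
Given $\mathcal D$, the matrix $\Theta^{-1}$ is Wishart $W_k(\nu+N,T^{-1})$. Given $(\mathcal D,x)$, it is $W_k(\nu+N+1,(T+yy')^{-1})$. If $W\sim W_k(m,\Lambda)$, then $u'\Lambda^{-1}u/u'W^{-1}u\sim\chi^2_{m-k+1}$ for fixed $u\ne0$ (Muirhead (1982), Theorem 3.2.12). With $r=\nu+N-k+1\sim N$, this gives
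$$V_h\mid\mathcal D\ \sim\ \chi^2_r,\qquad V_h\mid(\mathcal D,x)\ \sim\ \chi^2_{r+1}/(1+\Delta_h).\tag{4.2}$$

Let $F_r$ be the distribution function of $\chi^2_r$. In (1.2) choose the costs
$$t_0=F_r(r-L),\qquad t_h=\mathbf 1\{V_h\le r-L\}\quad(h\ge1).$$
By the first part of (4.2), $\mathrm E\sum_ht_hQ_h=t_0$ for every estimator $Q$. On the other hand, $\mathrm E\sum_ht_hP_h=\mathrm E\,t_J$, where $J=J(x)$ is a function of $(\mathcal D,x)$. The second part of (4.2) yields
$$\mathrm E\,d(Q,P)\ge\mathrm E\Big[\mathbf 1\{J\ne0\}\big\{F_{r+1}\big((r-L)(1+\Delta_J)\big)-F_r(r-L)\big\}\Big].\tag{4.3}$$
By the Berry–Esseen theorem, the difference in (4.3) is always at least $-C/\sqrt N$.

If $J\ne0$ and (4.1) holds, then
$$u_J'y\ge\max_hu_h'y-C_1\eta L/a\ge(1-C\eta-o(1))\sqrt{2L}.\tag{4.4}$$
Also $\|T\|\le(1+o(1))N$ with probability tending to one. Hence, on an event of probability $\alpha-o(1)$, we have $J\neq0$ and $\Delta_J\ge(1-C\eta-o(1))\,2L/N$. On that event the difference in (4.3) is at least
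$$\Phi\Big(\frac{(1-C\eta-o(1))L}{\sqrt{2r}}\Big)-\Phi\Big(-\frac L{\sqrt{2r}}\Big)-\frac C{\sqrt N}\ge(1-C\eta-o(1))\,\Psi\Big(\frac L{\sqrt N}\Big),$$
by the concavity of $\Psi$ and because $L\to\infty$. This proves the bound for $P$. The bound for $\bar P$ follows from Theorem 3.2, since $\varepsilon=o(L/\sqrt N)$ on $\mathcal F$. $\square$

**Remark 4.1** Let $\eta$ be a small constant. Uniformly over $\mathcal F$ and over pairs of classes $g\neq h$ with mean difference $\delta$,
$$\operatorname{tr}\Sigma_g^4\sim\operatorname{tr}\Sigma_g^2\sim\operatorname{tr}\Sigma_g\Sigma_h\sim p,\qquad\delta'\Sigma_g\delta\asymp\frac{\operatorname{tr}\Sigma_g^2}N,\qquad\|\Sigma_g^{1/2}\delta\|_\infty^2=o(\delta'\Sigma_g\delta).$$
So $\mathcal F$ satisfies (C2) and (A1)–(A3) of Hyodo et al. (2015). Their condition (A4), which keeps the standardized distances bounded, is dropped together with fixed $q$. Here those distances have order $\sqrt{\log q}$, which keeps $e_0$ away from one.

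We can now combine the bounds. Let $\mathcal M(\alpha)$ consist of all normal configurations, in any dimension, with $e_0\le\alpha$. Let $\mathcal M^*(\alpha)$ be the subclass with $\tau>0$ and $\varepsilon\le L^{3/4}/\sqrt N$. Under (B0), the last condition holds for large $N$ if, for example, all eigenvalues are bounded away from zero and infinity, $p\ge NL$, and $\max_h\|\delta_h\|^2=O(p/N)$.

**Theorem 4.2** *Fix $\alpha\in(0,1)$ and let $N\to\infty$.*

*(i) For every sequence $q=q_N\ge2$,*
$$\inf_Q\sup_{\mathcal M(\alpha)}\mathrm E\,d(Q,P)=\alpha\operatorname{erf}\Big(\frac{\log q}{2\sqrt N}\Big)+o(1).$$
*In particular, a uniformly consistent estimator exists if and only if $\log q=o(\sqrt N)$.*

*(ii) Under (B0), the minimax risks over $\mathcal M^*(\alpha)$ for $P$ and for $\bar P$ both equal*
$$(1+o(1))\,\alpha\operatorname{erf}\Big(\frac{\log q}{2\sqrt N}\Big).$$

*The estimator $\widehat P$, which does not use $\alpha$, attains the risks in (i) and (ii).*

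**Proof.** For (ii), the upper bound is Theorem 3.2. For the lower bound take $p=\lceil NL^{3/4}\rceil$ in Theorem 4.1. Then $\eta\to0$ and $\varepsilon\le CL^{5/8}/\sqrt N$, so $\mathcal F\subset\mathcal M^*(\alpha)$ for large $N$.

For (i), pass to a subsequence along which $L/\sqrt N\to t\in[0,\infty]$. If $t<\infty$, Theorem 3.1 gives the upper bound. The lower bound is trivial for $t=0$ and follows from (ii) for $0<t<\infty$.

Suppose that $t=\infty$. We always have $d(\widehat P,P)\le1-P_0+|\widehat P_0-P_0|$. The proof of Theorem 3.1 uses $q$ only to bound the number of nonzero labels. Applying it with all these labels merged shows that $\mathrm E|\widehat P_0-P_0|\to0$ uniformly. So the risk of $\widehat P$ is at most $\alpha+o(1)$.

Conversely, use Theorem 4.1 with $\alpha'<\alpha$, with $\lfloor e^{K\sqrt N}\rfloor$ competing classes, and with $\eta\to0$. Add the remaining classes as known populations, so remote that they are selected with probability $o(1)$. This gives the lower bound $\alpha'\Psi(K)-o(1)$. Now let $K\to\infty$ and $\alpha'\uparrow\alpha$. $\square$

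**Remark 4.2** The conditioning in (3.1) matters. Consider $\mathcal F$ with $\eta\to0$ and $q\ge N^{1+c}$ for a fixed $c>0$. For each $h$, the event $u_h'y\ge(1-o(1))\sqrt{2L}$ has probability at most $q^{-1+o(1)}$. By (4.4), any $N$ wrong labels chosen from the data then have expected $P$-mass $o(1)$. The ordinary leave-one-out row has at most $N$ nonzero entries, so its maximum risk is at least $\alpha-o(1)$.

## 5 Concluding Remarks

For normal populations, a row of the confusion matrix of the trained Euclidean distance classifier can be estimated consistently, uniformly over the model, exactly when $\log q=o(\sqrt N)$. The transition to failure follows the function $\operatorname{erf}$. In the setting of Theorem 4.2(ii) with $q$ a power of $N$, the minimax risk is asymptotic to $\alpha\log q/\sqrt{\pi N}$. This barrier concerns the allocation of errors among the classes: the conditional total error $1-P_0$ remains estimable for every $q$.

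The lower bound applies to any larger model, including the nonnormal models of Hyodo et al. (2015). Our upper bounds use normality, and we do not determine the minimax risk under moment conditions alone.

## Appendix

We collect the standard Gaussian inequalities used above, and then prove the stability lemma.

**Lemma A.1** *Let $Z,Z_1,Z_2,\dots$ be independent with law $\gamma$.*

*(i) If $\gamma(B)\ge1/2$, then $\Pr(\operatorname{dist}(Z,B)>R)\le e^{-R^2/2}$. If $F$ is $1$-Lipschitz, then $\Pr(|F(Z)-\mathrm EF(Z)|>R)\le2e^{-R^2/2}$.*

*(ii) For smooth bounded $F$, $\ \mathrm E|F(Z)-\mathrm EF(Z)|\le\sqrt{\pi/2}\;\mathrm E\|\nabla F(Z)\|$.*

*(iii) For a nonconstant polynomial $F$ of degree at most two and $u>0$,*
$$\Pr\big(|F(Z)|\le u\sqrt{\operatorname{Var}F(Z)}\big)\le C\sqrt u,\qquad\Pr\big(|F(Z)|\le u|Z_1'\nabla F(Z)|\big)\le Cu .$$

*(iv) If $0\le F\le1$ and $\mathrm EF(Z)=a$, then $\|\mathrm E[F(Z)Z]\|\le a\sqrt{2\log(1/a)}$.*

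*(v) If $\gamma(A)=a$, then $\mathrm E|\Pr(Z_1\in A\mid Z_1+\dots+Z_m)-a|\le a\sqrt{2\log(1/a)/m}$.*

**Proof.** Part (i) is Gaussian isoperimetry and concentration (see Bakry et al. (2014)). Part (ii) is in Pisier (1986). The two bounds in (iii) are due to Carbery and Wright (2001) and Kane (2012, Lemma 9).

For (iv), Jensen's inequality gives $\exp(t\,\mathrm E[F(Z)v'Z]/a)\le e^{t^2/2}/a$ for unit vectors $v$, and we optimize over $t$.

For (v), the law of $Z_1$ given $Z_1\in A$ has relative entropy $\log(1/a)$ with respect to $\gamma$. By the decay of entropy along the Ornstein–Uhlenbeck semigroup (Bakry et al. (2014), Chapter 5), the law of $m^{-1/2}\sum_{i\le m}Z_i$ given $Z_1\in A$ has relative entropy at most $m^{-1}\log(1/a)$. The left side of (v) is $2a$ times the total variation distance of this law from $\gamma$, so Pinsker's inequality applies. $\square$

**Lemma A.2** *Let $x,x_1,x_2,\dots$ be independent $\mathcal N_p(\mu,\Sigma)$ vectors with $\Sigma\ne O$, and let $t(\cdot)$ be measurable. Let $\bar x_{[k]}$ and $S_{[k]}$ be the mean and covariance matrix of $x_1,\dots,x_k$, and put*
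$$T_k=\|x-\bar x_{[k]}\|^2-\operatorname{tr}\Sigma/k-t(x).$$

*(i) If $V$ is independent of $(x,\bar x_{[k]})$, then $\Pr(|T_k|\le|V|)\le C(\mathrm E|V|)^{1/2}(k/\operatorname{tr}\Sigma^2)^{1/4}$.*

*(ii) For $k\ge2$, replacing $\Sigma$ by $S_{[k]}$ in $T_k$ changes $\mathbf 1\{T_k\le0\}$ with probability at most $C/\sqrt k$.*

*(iii) For $1\le l<k$, $\ \Pr(\mathbf 1\{T_k\le0\}\ne\mathbf 1\{T_l\le0\})\le C\sqrt{(k-l)/l}$.*

**Proof.** Write $\bar x_{[k]}=\mu+\Gamma Z/\sqrt k$. Given $x$, the variable $T_k$ is a quadratic polynomial in $Z$ with variance at least $4(x-\mu)'\Sigma(x-\mu)/k$. The ratio $(x-\mu)'\Sigma(x-\mu)/\operatorname{tr}\Sigma^2$ is a convex combination of $\chi^2_1$ variables. By convexity, its moment of order $-1/4$ is at most $\mathrm E(\chi_1^2)^{-1/4}<\infty$. Part (i) now follows from the first bound of Lemma A.1(iii), applied given $x$ and $V$.

For (ii), take $V=(\operatorname{tr}S_{[k]}-\operatorname{tr}\Sigma)/k$. It is independent of $(x,\bar x_{[k]})$, and $\mathrm EV^2=2\operatorname{tr}\Sigma^2/\{k^2(k-1)\}$.

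For (iii), put $\theta=(k-l)/l$. Then $\bar x_{[l]}=\mu+\Gamma(Z+\sqrt\theta Z_1)/\sqrt k$, with $Z_1$ standard normal and independent of $(x,Z)$. Consequently,
$$T_l-T_k=\sqrt\theta\,Z_1'\nabla_ZT_k+V,\qquad V=\theta\,(\|\Gamma Z_1\|^2-\operatorname{tr}\Sigma)/k .$$
The two indicators can differ only if $|T_k|\le2\sqrt\theta\,|Z_1'\nabla_ZT_k|$ or $|T_k|\le2|V|$. The first event has probability at most $C\sqrt\theta$ by the second bound of Lemma A.1(iii). The second has probability at most $C\sqrt\theta$ by part (i). $\square$

## References

[1] Abramovich, F. and Pensky, M. (2019). Classification with many classes: challenges and pluses. *J. Multivar. Anal.*, **174**, 104536.

[2] Aoshima, M. and Yata, K. (2014). A distance-based, misclassification rate adjusted classifier for multiclass, high-dimensional data. *Ann. Inst. Stat. Math.*, **66**, 983–1010.

[3] Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.

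[4] Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, **8**, 233–248.

[5] Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probab. Theory Relat. Fields*, **162**, 47–70.

[6] Ghurye, S. G. and Olkin, I. (1969). Unbiased estimation of some multivariate probability densities and related functions. *Ann. Math. Stat.*, **40**, 1261–1271.

[7] Grupel, U. (2016). Sampling on the sphere by mutually orthogonal subspaces. arXiv:1607.03714.

[8] Han, Y., Jiao, J. and Weissman, T. (2015). Minimax estimation of discrete distributions under $\ell_1$ loss. *IEEE Trans. Inform. Theory*, **61**, 6343–6354.

[9] Hyodo, M., Yamada, Y. and Furukawa, H. (2015). Estimation of misclassification probability for multi-class classification based on the Euclidean distance in high-dimensional data. Technical Report 15-09, Hiroshima Statistical Research Group.

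[10] Kane, D. M. (2012). The correct exponent for the Gotsman–Linial conjecture. arXiv:1210.1283.

[11] Klartag, B. and Regev, O. (2011). Quantum one-way communication can be exponentially stronger than classical communication. *Proc. 43rd ACM STOC*; arXiv:1009.3640.

[12] Lachenbruch, P. A. and Mickey, M. R. (1968). Estimation of error rates in discriminant analysis. *Technometrics*, **10**, 1–11.

[13] Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory*. Wiley.

[14] Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.*, **1206**, Springer, 167–241.

[15] Raz, R. (1999). Exponential separation of quantum and classical communication complexity. *Proc. 31st ACM STOC*, 358–367.

[16] Rogers, W. H. and Wagner, T. J. (1978). A finite sample distribution-free performance bound for local discrimination rules. *Ann. Statist.*, **6**, 506–514.

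[17] Thrampoulidis, C., Oymak, S. and Soltanolkotabi, M. (2020). Theoretical insights into multiclass classification: a high-dimensional asymptotic view. arXiv:2011.07729.

[18] Watanabe, H., Hyodo, M., Seo, T. and Pavlenko, T. (2014). Asymptotic properties of the misclassification errors for Euclidean distance discriminant rule in high-dimensional data. arXiv:1403.0329.

[19] Yamada, Y., Hyodo, M. and Seo, T. (2015). Estimation of misclassification probability for a distance-based classifier in high-dimensional data. Technical Report 15-06, Hiroshima Statistical Research Group.

[20] Zheng, C. Y., Achanta, R. and Benjamini, Y. (2016). How many faces can be recognized? Performance extrapolation for multi-class classification. arXiv:1606.05228.
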